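# Lower Complexity Bounds for Stationary Points of Gaussian Approximations in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of exact function values needed to find an $\epsilon$-stationary point of the Gaussian approximation of a nonconvex Lipschitz function of $n$ variables. For unit Lipschitz constant, unit smoothing parameter and initial gap $\Delta$, Nesterov and Spokoiny proved that $O(n^{5/2}\Delta\epsilon^{-4})$ values suffice. We assume that $\epsilon$ is small, that $\Delta\ge\sqrt n$, and that $n$ and $\Delta$ are polynomially bounded in $1/\epsilon$. If every test point carries a Gaussian perturbation of at least the smoothing size, as in their symmetric oracle, then for $n\ge\epsilon^{-4}$ the complexity is $\sqrt n\,\Delta\epsilon^{-4}$ up to logarithmic factors. It is attained by simple random search. For arbitrary test points and $n\ge\epsilon^{-3}$, we prove the lower bound $\sqrt n\,\Delta\epsilon^{-7/2+o(1)}$. Both bounds exceed the complexity of finding a Goldstein stationary point of the same radius.

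**Keywords** Nonconvex optimization · Derivative-free methods · Gaussian smoothing · Lower complexity bounds

**Mathematics Subject Classification** 90C26 · 90C56 · 68Q25

## 1 Introduction

### 1.1 Motivation

Random gradient-free methods for a nonsmooth function $f$ on $R^n$ work with its Gaussian approximation
$$f_\mu(x)=E_u f(x+\mu u),\qquad u\sim N(0,I).$$
For nonconvex $f$, Nesterov and Spokoiny [11, Sect. 7] proposed to look for a point $x$ with
$$\|\nabla f_\mu(x)\|\le\epsilon. \tag{1}$$
By rescaling, we may assume that $\mu$ and the Lipschitz constant of $f$ are equal to one. If $\Delta$ bounds the initial gap, their estimate then reads $O(n^{5/2}\Delta\epsilon^{-4})$.

Later work mostly used averaging over a ball of radius $\delta$, which corresponds to $\delta\approx\sqrt n$ in our scale. In this scale, the bound of Lin, Zheng and Jordan [10] is $O(n\Delta\epsilon^{-4})$. Chen, Xu and Luo [5] improved it to $O(n\Delta\epsilon^{-3})$ by variance reduction. Kornowski and Shamir [8] obtained
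$$O(\sqrt n\,\Delta\epsilon^{-3}) \tag{2}$$
for the weaker goal of *Goldstein stationarity*. There, some convex combination of gradients in the $\delta$-ball must be small, and its weights are not prescribed.

Lower bounds for the weaker goal have appeared recently, each in its own range of parameters. Kornowski [7] treated exact gradients. The rate (2) was shown to be necessary for stochastic function values in [16] (on a ball) and by Xia and Yuan [14] (on the whole space). For exact values, the bound in [14] corresponds to $\sqrt n\,\Delta\epsilon^{-1}$. No bound for Goldstein stationarity can exceed (2). The known bounds of order $\epsilon^{-4}$ [2, 14] concern the gradient of a smooth stochastic objective, and not that of a Gaussian approximation.

Thus, one could hope to reach (1) at the rate (2). We show that this is impossible, even when the dimension is an arbitrarily large power of $1/\epsilon$. Let $\epsilon$ be small, let $\Delta\ge\sqrt n$, and let $n,\Delta\le\epsilon^{-A}$ for a fixed $A$. The condition $\Delta\ge\sqrt n$ says that the initial gap is no smaller than the bound on $|f_\mu-f|$ in [11, Theorem 1].

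- Suppose that each test point is displaced by a Gaussian vector of at least the smoothing size. This is the case for the symmetric oracle $\hat g_\mu$ of [11], and for the model of implementation errors in [11, Sect. 4]. For $n\ge\epsilon^{-4}$, the complexity is then $\sqrt n\,\Delta\epsilon^{-4}$ up to logarithmic factors. With this oracle, the estimate of [11] can be divided by $n^2$ and essentially by no more. Momentum, adaptive steps and variance reduction cannot help.
- Suppose that the test points are arbitrary. For $n\ge\epsilon^{-3}$, every randomized method needs $\sqrt n\,\Delta\epsilon^{-7/2+o(1)}$ exact values. In this model, we do not close the gap between the exponents $7/2$ and $4$.

Our constructions use several existing ideas. Maxima of linear functions serve as hard instances for exact values in convex optimization [6, 17], and strongly log-concave measures enter the analysis in [17]. Hidden paths and chains of stages go back to [13] and [4]. Xia and Yuan [14] attach an estimation problem to each stage and enlarge the gap by a recursion of fixed depth. Section 4 has the same general design. The chain of bilinear maps in Sect. 5 resembles the $k$-fold Forrelation problem [1].

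The difficulty specific to (1) is that a stage must force the method to locate a point within a distance $\rho\ll\sqrt n$, although the smoothing displaces every point by about $\sqrt n$. For perturbed test points, we achieve $\rho\approx\epsilon\sqrt n$, using the concentration of $\|u\|$. For arbitrary test points, we achieve $\rho\approx\sqrt{\epsilon n}$, using the fact that smoothing preserves multilinear forms.

### 1.2 Contents

In Sect. 2, we define the oracles, prove the upper bound and state the lower bounds. In Sect. 3, we hide a vector in a piecewise linear function. The proofs for that section are in the Appendix. In Sect. 4, we combine many hard functions into one. In Sect. 5, we construct the two basic hard functions and complete the proofs.

### 1.3 Notation

All norms are Euclidean. Put
$$\ell=\lceil\ln(1/\epsilon)\rceil,\qquad \tau=\epsilon^{-1}\ell^{-\kappa}.$$
The constructions depend on the constant $A$ and on a fixed integer $k\ge0$. Constants in $O(\cdot)$ depend only on $A$ and $k$, and $o(\cdot)$ refers to $\epsilon\to0$. We write $a\lesssim b$ if $a\le\ell^cb$, with $c$ depending only on $A$ and $k$. Finitely many such exponents occur. The constant $\kappa\ge2$ is chosen larger than all of them, and then $\epsilon$ is taken small enough.

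A quantity is *negligible* if it is at most $e^{-c\ell^2}$ for some constant $c>0$. Multiplication by $\epsilon^{-O(1)}$ preserves this property. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We use the Gaussian Poincaré and concentration inequalities, the Prékopa–Leindler inequality, and the following fact (see [9]). Let $Y$ have density $e^{-U}$ on an affine subspace, where $U$ is 1-strongly convex and may take the value $+\infty$. We call such a $Y$ *strongly log-concave*. Then
$$E\exp\langle e,Y-EY\rangle\le\exp(\|e\|^2/2)\quad\text{for all } e. \tag{3}$$

## 2 Oracles and Complexity Bounds

Let $\mathcal F(n,\Delta)$ be the class of 1-Lipschitz functions on $R^n$ with $f_1(0)-\inf f\le\Delta$. A randomized method *solves the problem* if, for each $f\in\mathcal F(n,\Delta)$, its output satisfies $\|\nabla f_1(\hat x)\|\le\epsilon$ with probability at least $\frac12$. For general $\mu$ and Lipschitz constant $L$, replace $\epsilon$ by $\epsilon/L$ and $\Delta$ by $\Delta/(\mu L)$.

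We consider two oracles.

1. **Value oracle.** The method chooses $x$ and receives $f(x)$.
2. **Gaussian oracle.** The method chooses a finite batch of centers $x_j$ and numbers $t_j$ with $|t_j|\ge1$. The oracle then draws a new $u\sim N(0,I)$ and returns $u$ and all values $f(x_j+t_ju)$.

Denote by $N_V$ and $N_G$ the smallest worst-case numbers of function values with which the problem can be solved. Clearly, $N_V\le N_G$.

The Gaussian oracle allows the same $u$ at several centers, as needed for variance reduction. It implements the symmetric oracle of [11],
$$\hat g(x)=\tfrac12[f(x+u)-f(x-u)]\,u.$$
It does not implement the forward difference, which uses the unperturbed value $f(x)$.

> **Symmetric random search.** Set $x_0=0$.
>
> **Iteration $i\ge0$.** Generate $\hat g(x_i)$ and set $x_{i+1}=x_i-h\hat g(x_i)$.

The analysis of this scheme combines concentration of the symmetric difference [12] with an estimate of the average curvature, in the spirit of [15].

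**Theorem 1** *For $f\in\mathcal F(n,\Delta)$, $h>0$ and $N\ge1$,*
$$\frac1N\sum_{i<N}E\|\nabla f_1(x_i)\|^2\le\frac{\Delta}{hN}+9\sqrt n\,h.$$
*Consequently, $N_G\le2\lceil144\sqrt n\,\Delta\epsilon^{-4}\rceil$.*

*Proof* Since $\nabla^2f_1(x)e=E[\langle u,e\rangle\nabla f(x+u)]$, we have $\|\nabla^2f_1\|\le1$. Fix $x$ and put
$$R_s(u)=\langle\nabla f_1(x+su)-\nabla f_1(x),u\rangle.$$
The mean of $R_s$ is $\frac d{ds}f_{\sqrt{1+s^2}}(x)$. It is at most $\sqrt n|s|$ in absolute value, because $f_\mu(x)$ is $\sqrt n$-Lipschitz in $\mu$. Moreover, $\|\nabla R_s(u)\|\le2|s|\|u\|$. By the Poincaré inequality, $ER_s^2\le5ns^2$.

Let $t(u)=-\frac h2[f(x+u)-f(x-u)]$. This function is odd and $h$-Lipschitz. Hence, a given $s$ lies between $0$ and $t(u)$ with probability at most $e^{-s^2/(2h^2)}$. By the Cauchy–Schwarz inequality,
$$E\int_0^{t(u)}R_s(u)\,ds\le\sqrt{5n}\int_R|s|e^{-s^2/(4h^2)}ds\le9\sqrt n\,h^2.$$
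As $E\hat g(x)=\nabla f_1(x)$, we obtain
$$Ef_1(x-h\hat g(x))\le f_1(x)-h\|\nabla f_1(x)\|^2+9\sqrt n\,h^2.$$
Summation gives the first statement. For the second, take $h=\epsilon^2/(36\sqrt n)$, output a random iterate, and apply Markov's inequality. □

Our main results are the following two bounds.

**Theorem 2** *Fix $A\ge4$. There is $c>0$ such that, for all sufficiently small $\epsilon$, if $\epsilon^{-4}\le n\le\epsilon^{-A}$ and $\sqrt n\le\Delta\le\epsilon^{-A}$, then*
$$N_G\ge\frac{\sqrt n\,\Delta}{\epsilon^4\ln^c(1/\epsilon)}.$$

**Theorem 3** *Fix $A\ge3$ and an integer $k\ge1$. There is $c>0$ such that, for all sufficiently small $\epsilon$, if $\epsilon^{-3}\le n\le\epsilon^{-A}$ and $\sqrt n\le\Delta\le\epsilon^{-A}$, then*
$$N_V\ge\frac{\sqrt n\,\Delta}{\epsilon^{7/2-2/k}\ln^c(1/\epsilon)}.$$

We prove them in parallel. For Theorem 2, take $k=0$. Set $\nu=\lfloor n/(4k+2)\rfloor$ and
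$$\rho=\sqrt\nu/\tau\quad\text{if }k=0,\qquad \rho=\sqrt{\nu/\tau}\quad\text{if }k\ge1. \tag{4}$$
In both cases, the assumptions give
$$\epsilon^{-1}\le\rho\le\tfrac13\sqrt\nu,\qquad\rho^2\ge\ell^2\sqrt\nu,\qquad\tau\ell\le\rho/\ell. \tag{5}$$

## 3 Hiding a Vector in a Piecewise Linear Function

Our oracles have no noise, so the function must supply its own. Let $X,Y_1,\dots,Y_n$ be independent standard Gaussian vectors in $R^\nu$. We call $v=X/\sqrt\nu$ the *key*, and define
$$m(w)=\frac1{\sqrt\nu}\max_{1\le\xi\le n}\langle\tau Y_\xi-X,w\rangle.$$
Let $b(w)$ be the projection of $m(w)$ onto $[-20\tau\rho,20\tau\rho]$. A bar denotes Gaussian averaging, as in $\bar m(w)=Em(w+u)$. The function $\bar m$ is convex.

The first lemma shows that $\bar b$ can play the role of the linear function $-\langle v,w\rangle$.

**Lemma 1** *W.o.p., $\|v\|=1+o(1)$, the functions $m$ and $b$ are $3\tau$-Lipschitz, and the following hold.*

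1. *If $\|w\|\ge\rho$, then $\langle\nabla\bar b(w),w\rangle\ge-3\|w\|$.*
2. *If $\|w\|\le3\rho$, then $\bar b-\bar m$ and its gradient are negligible at $w$, and $\bar m(w)+\langle v,w\rangle\ge-O(\rho/\ell)$.*
3. *For $w=\rho v$, we have $|\bar m(w)+\langle v,w\rangle|=O(\rho/\ell)$.*

The second lemma shows that about $\nu\tau^2$ exact values are needed to learn the key. Take independent copies $m_0,\dots,m_k$ with keys $v_0,\dots,v_k$. At each step, a method evaluates every $m_j$ at a point of its choice. It receives the values and also the smallest maximizing indices. Its *record* consists of these answers and its own random choices.

**Lemma 2** *Let $0<\gamma<1$. Let $\mathcal T$ be the record after $N\le\gamma^2\nu\tau^2\ell^{-10}$ steps, and put $z_j=E[v_j\mid\mathcal T]$. Given $\mathcal T$, the keys are independent, and for every vector $e$,*
$$\Pr\big(|\langle e,v_j-z_j\rangle|>\ell\|e\|/\sqrt\nu\ \big|\ \mathcal T\big)\le2e^{-\ell^2/2}. \tag{6}$$
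*Moreover, $\|z_j\|\le\gamma$ w.o.p.*

## 4 Composition of Hard Functions

Fix one of the two oracles. We consider functions of two groups of variables: *bulk* variables, and $O(\ell^2)$ *control* variables. In this section, a bar denotes Gaussian averaging in the bulk variables only.

**Definition** A *maze* of depth $M\ge\rho$ and strength $N$ is a random triple of functions $(B,C,\Gamma)$, where $C$ is deterministic and $0\le\Gamma\le1$, such that (M1) and (M2) hold w.o.p. and (M3) holds.

- **(M1)** The functions $B$, $C$, $M\Gamma$ have Lipschitz constants $\lesssim\tau$. The gradients of $\bar B$, $\bar C$, $M\bar\Gamma$ are Lipschitz in the control variables, with constants $\lesssim\tau\epsilon$. Also, $|B|\lesssim M+\tau\rho$ and $C(0)-\inf C\lesssim M+\tau\sqrt n$.
- **(M2)** Let $c_1\in[0,1]$ and $c_2\in[0,M]$. At every point where $\|\nabla(c_1\bar B+\bar C-c_2\bar\Gamma)\|\le1$, we have $c_1|\bar B|\le M$. If $c_1=1$, then also $\bar\Gamma\ge\frac12$ at this point.
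- **(M3)** For every method obtaining at most $N$ values of $B$ from the oracle, w.o.p. $\Gamma=0$ at all points of evaluation.

Thus, $\Gamma$ marks a goal which contains the stationary points and is hard to find. The multipliers $c_1,c_2$ allow us to use a maze inside a larger one.

**Lemma 3** *Suppose that there is a maze of depth $M$ and strength $N\le\epsilon^{-O(1)}$. For every integer $K\in[2,\tau]$, there is a maze of depth $M'=\ell^4KM$ and strength $KN$, with $2\ell^2+1$ additional control variables.*

*Proof* **Construction.** Let $\theta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\theta'\le\frac32$, and $\theta'\ge1-\theta$ wherever $\theta\ge\frac14$. Put $\sigma(x)=2\theta(\frac12+\frac x8)-1$. Define $H\ge0$ by $H(0)=0$ and $H'(x)=\theta(x-1)-\theta(-x-1)$. Since $\sigma'\ge\frac14$ on $[-2,2]$,
$$pH'(x)-c\,\sigma'(x)\le-\tfrac18\qquad\text{if }p=\pm1,\ px<1,\ c\ge\tfrac12. \tag{7}$$

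Set
$$d=\ell^2,\qquad r=\frac M{64d},\qquad\eta=16r,\qquad D=30d\ell M.$$
Denote all old variables by $z$. The new control variables are $rs\in R$ and $rx\in R^{2d}$. Split $x$ into two halves, numbered $0$ and $1$.

Take independent copies $(B_t,C,\Gamma_t)$, $t=1,\dots,K$, of the maze. Take also independent uniform vectors $q_0,\dots,q_K\in\{\pm1\}^d$, and attach $q_t$ to the half with number $t\bmod2$. Together, $q_{t-1}$ and $q_t$ form a vector $p_t\in\{\pm1\}^{2d}$. With products over the half attached to $q_t$, define
$$V_t=\prod_i\theta(2q_{t,i}x_i),\qquad W_t=\prod_i\theta(2q_{t,i}x_i-1).$$
Note that $W_t>0$ implies $V_t=1$.

Next we define several functions of $s$.

- Let $\beta_0=1$, $\beta_t=\theta(s-4t)$ for $1\le t\le K$, and $\beta_{K+1}=0$. The functions $\alpha_t=\beta_t-\beta_{t+1}$, $0\le t\le K$, form a partition of unity.
- For $1\le t\le K$, let $\omega_t=\theta(s-4t+1)\,\theta(4t+2-s)$, omitting the first factor for $t=1$ and the second for $t=K$. These functions have disjoint supports. On $I_t=\{\omega_t=1\}$, we have $\alpha_{t-1}+\alpha_t=1$.
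- Let $g(s)=1+\int_{-\infty}^s\theta(y+1)\theta(4K+3-y)\,dy$. Then $1\le g\le4K+5$, and $g'=1$ on $[0,4K+2]$.
- Define $G$ by $G'(s)=\theta(s-4K-1)-\theta(1-s)$ and $\min G=0$.

Finally, put $\chi_1=\omega_1$ and $\chi_t=\omega_t[1-(1-V_{t-1})(1-V_t)]$ for $t\ge2$, and define
$$Z_t=B_t(z)-\eta\,\Gamma_t(z)\sum_{i=1}^{2d}\big(1+p_{t,i}\sigma(x_i)\big),$$
$$B^+=Dg(s)\Big(1-2\sum_{t=0}^K\alpha_tW_t\Big)+\sum_{t=1}^K\chi_t^\ell Z_t,$$
$$C^+=C(z)+DG(s)+\eta\sum_{i=1}^{2d}H(x_i),\qquad\Gamma^+=\alpha_KW_K.$$

**Property (M1).** Locally, at most two $\alpha_t$ and one $\chi_t$ are nonzero. Each of the first two differentiations in the new control variables contributes a factor $\lesssim1/r\lesssim1/M\le\epsilon$. The coefficients $D$, $Dg$, $\eta$ and $M'$ are $\lesssim\tau M$, and so is $|Z_t|$. Since $4d\eta=M$, the derivative bounds follow from those for the old maze. The bounds on $B^+$ and $C^+(0)-\inf C^+$ are immediate.

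**Property (M2).** Consider a point where the gradient of $\Phi=c_1\bar B^++\bar C^+-c_2\Gamma^+$ has norm at most one. At this point,
$$|\partial_s\Phi|\le r,\qquad|\partial_{x_i}\Phi|\le r. \tag{8}$$
If $\chi_t>0$, we may apply (M2) for copy $t$ to $\nabla_z\Phi$, with first multiplier $c_1\chi_t^\ell$ and second multiplier in $[0,M]$. This gives
$$c_1\chi_t^\ell|\bar Z_t|\le2M. \tag{9}$$
Hence, $c_1|\bar B^+|\le D(4K+5)+2M\le M'$. Now let $c_1=1$. There are three cases.

*Case 1: $s\in I_t$ and $\chi_t=1$.* Then $\nabla\chi_t=0$, and (M2) for copy $t$ gives $\bar\Gamma_t\ge\frac12$. The terms containing $W_{t-1}$ and $W_t$ are nonincreasing in each $p_{t,i}x_i$. So is $-c_2\Gamma^+$, which vanishes unless $t=K$. If $p_{t,i}x_i<1$, then (7) yields $p_{t,i}\partial_{x_i}\Phi\le-\eta/8=-2r$, contrary to (8). Therefore, $W_{t-1}=W_t=1$, and
$$\partial_s\Phi\le D\,(G'(s)-g'(s)).$$
For $s\le4K+1$, the right-hand side is at most $-D$. Thus, $s>4K+1$, $t=K$, and $\Gamma^+=1$.

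*Case 2: $s\in I_t$ and $\chi_t<1$.* Then $t\ge2$ and $W_{t-1}=W_t=0$. As $\omega_t'=0$, we get $\partial_s\Phi=D(G'+g')\ge D$, contrary to (8).

*Case 3: $4t+1<s<4t+4$ with $1\le t<K$.* Locally, $\alpha_t=1$, $g'=1$, $G'=0$ and $\Gamma^+=0$. By (M1), $|\bar Z_j|\le2Me^\ell$ for every $j$. Together with (9), this gives
$$\chi_j^{\ell-1}|\bar Z_j|=(\chi_j^\ell|\bar Z_j|)^{1-1/\ell}|\bar Z_j|^{1/\ell}\le2eM.$$
The partial derivatives of $\chi_j$ in $s$ and $x_i$ are bounded by $3$. Hence, differentiation of the factors $\chi_j^\ell$ contributes at most $17\ell M$ to each of these partial derivatives of $\Phi$. The first inequality in (8) now gives $D|1-2W_t|\le17\ell M+r$, so that $\frac14\le W_t\le\frac34$.

Every factor $\theta_i$ of $W_t$ is then at least $\frac14$, and
$$\sum_iq_{t,i}\partial_{x_i}W_t\ge2W_t\sum_i(1-\theta_i)\ge2W_t(1-W_t)\ge\tfrac38.$$
Consequently,
$$\sum_iq_{t,i}\partial_{x_i}\Phi\le-\tfrac34D+d(17\ell M+2\eta)<-dr,$$
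again contrary to (8). This proves (M2).

**Property (M3).** Divide the evaluations into $K$ rounds of length $N$. Consider a modified run in which the answers in round $t$ are computed with $\Gamma_t$ and all $V_j,W_j$, $j\ge t$, replaced by zero. Then $\chi_j=0$ for $j>t$. The answers up to the end of round $t$ depend only on $q_0,\dots,q_{t-1}$, on the copies preceding copy $t$, and on at most $N$ values of $B_t$.

Each point of round $t$ is therefore independent of $q_j$ for $j\ge t$. It satisfies $V_j>0$ with probability at most $2^{-d}$.

Moreover, the run up to the end of round $t$ can be simulated by a method that asks for $N$ values of $B_t$ and generates everything else itself. If a Gaussian batch begins before round $t$, this method submits the part belonging to round $t$, receives $u$, and computes the earlier answers itself. By (M3), w.o.p. $\Gamma_t=0$ throughout round $t$.

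By the union bound, w.o.p. all modified answers are the true ones. In this case, the two runs coincide, and $\Gamma^+\le W_K=0$ at all points of evaluation. □

**Lemma 4** *Suppose that there is a maze with at most $n/2$ variables, depth $M\lesssim\rho$ and strength $1\le N\le\epsilon^{-O(1)}$. Then solving the problem with the corresponding oracle requires $\gtrsim N\tau\Delta/\rho$ values.*

*Proof* Let $J=\lceil2A+2\rceil$ and $K=\lfloor(\tau\Delta/M)^{1/J}\rfloor$. Since $\rho\le\Delta\le\epsilon^{-A}$, we have $2\le K\le\epsilon^{-1/2}\le\tau$. Applying Lemma 3 $J$ times, we obtain a maze $(B,C,\Gamma)$ of depth $\lesssim\tau\Delta$ and strength $K^JN\gtrsim N\tau\Delta/\rho$. Add dummy variables to reach dimension $n$, and put
$$f=2\epsilon(B+C).$$
By (M1), its Lipschitz constant is $\lesssim\epsilon\tau=\ell^{-\kappa}$. As $\Delta\ge\sqrt n$, we also have $f_1(0)-\inf f\lesssim\ell^{-\kappa}\Delta$. Thus, $f\in\mathcal F(n,\Delta)$ w.o.p.

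By (M1) again, averaging in the control variables changes $\nabla(\bar B+\bar C)$ and $\bar\Gamma$ by $\lesssim\ell^{-\kappa}$. If $\|\nabla f_1(\hat x)\|\le\epsilon$, it follows that $\|\nabla(\bar B+\bar C)(\hat x)\|\le1$. Then (M2) gives $E_u\Gamma(\hat x+u)\ge\frac14$.

Take any method that solves the problem, and add one evaluation at $\hat x+u$. At this point, $\Gamma>0$ with probability at least $\frac18-o(1)$. By (M3), the method uses at least $K^JN$ values. □

## 5 Lower Complexity Bounds

### 5.1 The Basic Function

Let $\pi$ be the projection onto the ball of radius $4\sqrt\nu$ in $R^\nu$. Define
$$Q(y)=\frac{\|\pi y\|^2}{2\rho},\qquad P(y)=\ell\tau\max\Big\{0,\ \|y\|-\sqrt{\nu+4\rho^2}\Big\}.$$
Gaussian averaging preserves radial symmetry and radial monotonicity. Hence, $\nabla\bar Q(y)$ and $\nabla\bar P(y)$ are nonnegative multiples of $y$. Also, $\bar P$ is convex.

For $t=\|y\|\le\sqrt\nu$, w.o.p.
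$$\big|\|y+u\|^2-t^2-\nu\big|\le3\ell\sqrt\nu=o(\rho^2). \tag{10}$$
In this range, the projection can be ignored, and $\nabla\bar Q(y)=y/\rho$ up to a negligible error. By (10), $\bar P$ and $\nabla\bar P$ are negligible for $t\le\frac32\rho$. For $3\rho\le t\le\sqrt\nu$, the derivative of $P$ at $y+u$ along $y/t$ is w.o.p. at least $\ell\tau(t-\ell)/(2\sqrt\nu)$. Using convexity for larger $t$, we get
$$\langle\nabla\bar P(y),y/t\rangle\ge\frac{\ell\tau\min\{t,\sqrt\nu\}}{4\sqrt\nu},\qquad t\ge3\rho. \tag{11}$$

Take independent functions $b_0,\dots,b_k$ from Sect. 3, with keys $v_0,\dots,v_k$. For bilinear maps $T_j:R^\nu\times R^\nu\to R^\nu$, put
$$y_0^*=v_0,\qquad y_j^*=T_j(y_{j-1}^*,v_j),\quad1\le j\le k.$$
We fix deterministic maps such that
$$\|T_j(y,w)\|\le10\|y\|\|w\|\ \text{ for all }y,w,\qquad\|y_j^*\|=1+o(1)\ \text{ w.o.p.} \tag{12}$$

To see that such maps exist, take independent $N(0,1/\nu)$ coefficients. The norm of $T_j$ is at most twice the maximum of $|\langle T_j(y,w),e\rangle|$ over a $\frac16$-net of the unit sphere in each argument. There are at most $13^{3\nu}$ such triples, so this maximum is at most $5$ w.o.p. For fixed $y$ and $w$, the vector $T_j(y,w)$ has distribution $N(0,\|y\|^2\|w\|^2I/\nu)$. It remains to apply Fubini's theorem.

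Our basic function has $2k+1$ blocks of bulk variables, $w_0,\dots,w_k,y_1,\dots,y_k\in R^\nu$, and no control variables. Write $y_0=w_0$ and $S=\ell^{k+1}$. Define $M=\ell S\rho$ and
$$B=S\sum_{j=0}^kb_j(w_j),$$
$$C=S\sum_{j=0}^k(P+Q)(w_j)+S\sum_{j=1}^k\Big[P(y_j)+\ell^{-j}\Big(Q(y_j)-\rho^{-2}\langle T_j(\pi y_{j-1},\pi w_j),\pi y_j\rangle\Big)\Big],$$
$$\Gamma=\begin{cases}\theta\big(2-8\rho^{-2}(\|w_0-\rho v_0\|^2-\nu)\big),&k=0,\\[2pt]\theta\big(4\rho^{-1}\langle y_k^*,\pi y_k\rangle-1\big),&k\ge1.\end{cases}$$

**Lemma 5** *W.o.p., this triple satisfies (M1) and (M2).*

*Proof* Assume (12) and the conclusions of Lemma 1. The function $Q$ has Lipschitz constant $4\sqrt\nu/\rho\le4\tau$.For $k\ge1$, the trilinear terms have Lipschitz constant $O(\nu/\rho^2)=O(\tau)$ and size $O(\tau\sqrt\nu)$, while $\Gamma$ is $O(1/\rho)$-Lipschitz. For $k=0$, the function $\Gamma$ has Lipschitz constant $O(\sqrt\nu/\rho^2)=O(\tau/\rho)$. This proves (M1), and explains the two choices in (4).

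Now consider a point where the gradient of $\Phi=(c_1\bar B+\bar C-c_2\bar\Gamma)/S$ has norm at most $1/S$. If all blocks have norm at most $\sqrt\nu$, the projections can be ignored up to negligible errors. The trilinear terms are then unchanged by averaging, since their arguments receive independent centered perturbations.

*Step 1: all blocks have norm at most $3\rho$.* Suppose that the largest block has norm $t>3\rho$. Differentiate $\Phi$ in the radial direction of this block.

- The term $\bar Q$ contributes a nonnegative amount.
- The term $c_1\bar b_j$ contributes at least $-3$.
- For $k=0$, the gradient of $-\bar\Gamma$ is a nonnegative multiple of $w_0-\rho v_0$. Its contribution is nonnegative.
- For $k\ge1$, the goal contributes $O(\ell)$, and the trilinear terms contribute $O(\tau\min\{t^2,\nu\}/\nu)$.

The bound (11) is at least $\frac34\ell$ for $k=0$, and at least $\frac34\ell\sqrt\tau$ for $k\ge1$. It also exceeds the trilinear contribution by a factor of order at least $\ell$. Hence, the derivative is greater than one, a contradiction.

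*Step 2: the blocks $w_j$.* Put $e=w_j-\rho v_j$. By convexity, $\langle\nabla\bar P(w_j),e\rangle\ge-\bar P(\rho v_j)$, and $\bar P(\rho v_j)$ is negligible. The goal contributes a nonnegative amount to $\langle\nabla_{w_j}\Phi,e\rangle$, and the trilinear terms contribute $O(\rho/\ell)$. Convexity of $\bar m_j$ therefore gives
$$\rho^{-1}\langle w_j,e\rangle+c_1\big(\bar m_j(w_j)-\bar m_j(\rho v_j)\big)\le O(\rho/\ell). \tag{13}$$
Together with Lemma 1, this implies $c_1|\bar b_j(w_j)|=O(\rho)$. Thus, $c_1|\bar B|\le M$.

From now on, let $c_1=1$. Then (13) and Lemma 1 give $\|e\|^2/\rho=O(\rho/\ell)$, so that $w_j=\rho v_j+o(\rho)$. For $k=0$, we conclude from (10) that $\bar\Gamma\ge\frac12$.

*Step 3: the blocks $y_j$.* The bound on $\nabla_{y_j}\Phi$ reads
$$(\rho^{-1}+a_j)y_j=\rho^{-2}T_j(y_{j-1},w_j)+a_j'y_j^*+O(1/\ell).$$
Here $a_jy_j=\ell^j\nabla\bar P(y_j)$ with $a_j\ge0$. The coefficient $a_j'\ge0$ comes from the goal, and is zero for $j<k$.

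If $y_{j-1}=\rho y_{j-1}^*+o(\rho)$, the right-hand side is $(1+a_j')y_j^*+o(1)$. For $j<k$, it follows that $\|y_j\|\le\frac32\rho$. Then $a_jy_j$ is negligible, and $y_j=\rho y_j^*+o(\rho)$.

By induction, we reach $j=k$. The direction of $y_k$ is $y_k^*+o(1)$. Either $\|y_k\|>\frac32\rho$, or $a_ky_k$ is negligible. In both cases, $\langle y_k^*,y_k\rangle\ge(1-o(1))\rho$. Hence, $\bar\Gamma\ge\frac12$. □

### 5.2 Gaussian Oracle

*Proof of Theorem 2* Let $k=0$, $\gamma=\frac14$ and $N=\lfloor\gamma^2\nu\tau^2\ell^{-10}\rfloor$. We verify (M3).

A center $x$ is determined by the record preceding its batch. By Lemma 2, w.o.p. $\langle x,v_0\rangle\le\frac12\|x\|$. As $\|v_0\|=1+o(1)$, this implies $a:=\|x-\rho v_0\|\ge0.6\rho$.

The vector $u$ is independent of $x$, of its multiplier $t$, and of $v_0$. Let $u_1$ be its coordinate along $x-\rho v_0$, and let $u_\perp$ be its orthogonal part. Since $|t|\ge1$, w.o.p.
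$$\|x+tu-\rho v_0\|^2\ge0.9a^2+t^2(\|u_\perp\|^2-9u_1^2)\ge0.32\rho^2+\nu-2\ell\sqrt\nu>\nu+\tfrac14\rho^2.$$
Thus, $\Gamma(x+tu)=0$. The union bound proves (M3). By Lemmas 4 and 5,
$$N_G\gtrsim\frac{\nu\tau^3\Delta}\rho=\sqrt\nu\,\tau^4\Delta.\qquad\square$$

This argument uses the condition $|t|\ge1$ in an essential way. A method with the value oracle could compensate for the error of its center by shortening the perturbation. The bilinear maps provide an obstacle that does not depend on this condition.

### 5.3 Value Oracle

*Proof of Theorem 3* Let $k\ge1$, $\gamma=\epsilon^{1/k}$ and $N=\lfloor\gamma^2\nu\tau^2\ell^{-10}\rfloor$. Consider one test point, and condition on the record that determines it. By Lemma 2, w.o.p. all conditional means satisfy $\|z_j\|\le\gamma$.

Let $e_k=\pi y_k$, where $y_k$ is the last block of the test point. Define $e_{k-1},\dots,e_0$ by
$$\langle y,e_{j-1}\rangle=\langle T_j(y,z_j),e_j\rangle\quad\text{for all }y.$$
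These vectors are determined by the record, and $\|e_j\|\le4(10\gamma)^{k-j}\sqrt\nu$. We have
$$\langle y_j^*,e_j\rangle=\langle y_{j-1}^*,e_{j-1}\rangle+\langle T_j(y_{j-1}^*,v_j-z_j),e_j\rangle.$$
Given the record, $v_j$ is independent of $y_{j-1}^*$. By (6) and (12), the last term is $O(\ell)$ w.o.p. Therefore,
$$\langle y_k^*,\pi y_k\rangle\le O(\gamma^k\sqrt\nu+\ell)=O(\epsilon\sqrt\nu+\ell)<\tfrac14\rho,$$
since $\rho\ge\sqrt{\epsilon\nu}$. Thus, $\Gamma=0$ at the test point, and the union bound proves (M3). By Lemmas 4 and 5,
$$N_V\gtrsim\frac{\epsilon^{2/k}\nu\tau^3\Delta}\rho=\epsilon^{2/k}\sqrt\nu\,\tau^{7/2}\Delta.\qquad\square$$

### 5.4 Conclusion

In the range of Theorem 2, symmetric random search with a constant step is optimal for the Gaussian oracle, up to logarithmic factors. In the range of Theorem 3, complete freedom in choosing the test points can save at most a factor $\epsilon^{-1/2-o(1)}$. In particular, criterion (1) is polynomially more expensive than Goldstein stationarity of the same radius. Whether this freedom saves any power of $\epsilon$ in high dimension remains open.

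## Appendix: Proofs for Sect. 3

*Proof of Lemma 1* W.o.p., $\|v\|=1+o(1)$, $\|\frac1n\sum_\xi Y_\xi\|\le2\sqrt{\nu/n}$, and for all $\xi$,
$$\|Y_\xi\|\le2\sqrt\nu,\qquad|\langle Y_\xi,v\rangle|\le2\ell.$$
The Lipschitz bound follows. Put $m^0(w)=m(w)+\langle v,w\rangle$. Since a maximum is at least an average,
$$m^0(w)\ge-2\tau\|w\|/\sqrt n. \tag{14}$$
The standard bound for the maximum of $n$ Gaussian variables shows that $E|m^0(u)|$ and $E|m^0(\rho v+u)|$ are $O(\tau\ell)$. In view of (5) and (14), this proves Item 3 and the inequality in Item 2.

If $\|w\|\le3\rho$, then $|m(w+u)|\le9\tau\rho+|m(u)|<20\tau\rho$ w.o.p. in $u$. Hence, the truncation has a negligible effect on the averaged value and gradient.

Finally, almost everywhere, $\nabla b$ is either $\nabla m$ or zero. By convexity and (14),
$$\langle\nabla m(w+u),w\rangle\ge m(w+u)-m(u)\ge-\|v\|\|w\|-\frac{2\tau(\|w\|+\|u\|)}{\sqrt n}-|m^0(u)|.$$
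The right-hand side is nonpositive, so the same bound holds for $\nabla b$. Taking expectations proves Item 1. □

*Proof of Lemma 2* Each answer imposes linear inequalities, and at most one new linear equation, on the vectors $(X,Y_1,\dots,Y_n)$ of the corresponding copy. By induction, the copies remain independent given the record. Each has a Gaussian distribution restricted to a convex subset of an affine subspace, and is therefore strongly log-concave. Inequality (6) follows from (3).

Consider one copy. The vector $X+\tau^{-1}\sum_\xi Y_\xi$ is uncorrelated with all vectors $\tau Y_\xi-X$. Hence, it is independent of the record. Denoting by $\mathcal T_i$ the record after $i$ steps, we obtain
$$E[X\mid\mathcal T_N]=-\tau^{-1}E[S_N\mid\mathcal T_N],\qquad S_i=\sum_\xi E[Y_\xi\mid X,\mathcal T_i]. \tag{15}$$
The sequence $S_i$ is a martingale with $S_0=0$. We estimate its increments in $L^p$, with $p=\ell^2$.

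Condition on $X$, the past record and the next test point. The vectors $Y_\xi$ are then independent and strongly log-concave. The answer is the maximum $t$ of affine functions $\zeta_\xi$ of these vectors, together with its index. Each $\zeta_\xi$ is either constant or has a log-concave density. Indices with constant $\zeta_\xi$ do not contribute to the increment.

*Indices other than the reported one.* The law of $Y_\xi$ becomes conditioned on $\zeta_\xi\le t$. Let $q_\xi$ be the probability of $\zeta_\xi>t$ under the previous law, and put $\lambda_\xi=-\ln(1-q_\xi)$.

By (3) and Jensen's inequality, conditioning on an event of probability $q$ moves the mean by at most $\sqrt{2\ln(1/q)}$. For $q_\xi\ge\frac12$, the displacement is therefore at most $2\lambda_\xi$. For $q_\xi<\frac12$, applying the same bound to the complementary event shows that it is at most
$$2q_\xi\sqrt{2\ln(1/q_\xi)}\le4\lambda_\xi\sqrt{\ln n}+2/n.$$
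The sum of $\lambda_\xi$ over all indices equals $-\ln F(t)$, where $F$ is the distribution function of the maximum. This sum is stochastically dominated by a standard exponential variable. Thus, the total contribution of these indices has $L^p$-norm $O(p\sqrt\ell)$.

*The reported index.* Let $Y$ be strongly log-concave with density $e^{-U}$, and let $\zeta$ be a nonconstant affine function of $Y$. Denote its density by $\varphi$, and put $a(t)=E[Y\mid\zeta=t]$. For every vector $e$,
$$U\Big(\frac{y+y'}2\Big)\le\frac{U(y)+U(y')}2-\frac14\langle e,y-y'\rangle+\frac18\|e\|^2.$$
Apply the Prékopa–Leindler inequality to the sections $\zeta=t$, $\zeta=t'$ and $\zeta=\frac{t+t'}2$. Using Jensen's inequality and taking $e=a(t)-a(t')$, we get
$$\sup\varphi\ge\varphi\Big(\frac{t+t'}2\Big)\ge\sqrt{\varphi(t)\varphi(t')}\,\exp\Big(\frac18\|a(t)-a(t')\|^2\Big). \tag{16}$$
The hazard rates of $\zeta$ and $-\zeta$ are nondecreasing, by log-concavity. Comparison with their values at the mode gives
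$$\varphi(t)\ge\sup\varphi\cdot\min\{\Pr(\zeta\le t),\Pr(\zeta\ge t)\}.$$
Hence, $\Pr(\varphi(\zeta)\le\delta\sup\varphi)\le2\delta$. For an independent copy $\zeta'$, inequality (16) now yields
$$\|a(\zeta)-EY\|_{L^p}\le\|a(\zeta)-a(\zeta')\|_{L^p}=O(\sqrt p).$$
We bound the contribution of the reported index by the maximum of these displacements over all $n$ indices. This costs a factor $n^{1/p}=O(1)$.

Altogether, $\|S_i-S_{i-1}\|_{L^p}=O(p\sqrt\ell)$. Burkholder's inequality for martingales in Hilbert space [3] gives
$$\|S_N\|_{L^p}\le(p-1)\Big(\sum_i\|S_i-S_{i-1}\|_{L^p}^2\Big)^{1/2}=O(\ell^{9/2}\sqrt N).$$
By (15), Jensen's inequality and Markov's inequality,
$$\|E[X\mid\mathcal T_N]\|\le\ell^5\sqrt N/\tau\le\gamma\sqrt\nu$$
with probability at least $1-e^{-p}$. □
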